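# Exact Bayesian Group Strategy-Proofness via a Randomized Lugosi-Mendelson Median

Claude

*Autonomous unpublished manuscript*

## Abstract

Zampetakis and Zhang (2023) turn robust estimators into facility location mechanisms in which, with probability $1-\delta$, no member of a coalition of $k$ agents gains more than some $\varepsilon>0$ from a joint misreport. We ask whether $\varepsilon$ can be zero, and we determine what this costs for $n$ agents in $\mathbb R^d$.

(i) A randomized Lugosi-Mendelson median achieves $\varepsilon=0$ for every prior with bounded covariance. For symmetric priors, it misses the mean by $O(\sqrt{d/n}+dk/(\delta n))$.

(ii) This error is optimal for Gaussians, even if a gain of a small constant times $(k+\sqrt{kd})/n$ is allowed. Consequently, exact group strategy-proofness is compatible with asymptotically optimal social cost if and only if $k=o(\delta n/\sqrt d)$.

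(iii) In high dimension, the same threshold holds for $m$ facilities and mixtures of $m$ spherical Gaussians, with no separation assumption.

## 1 INTRODUCTION

A facility location mechanism collects a point from each of $n$ agents and opens $m$ facilities. Each agent wants a facility nearby and may lie to get one. For a single facility, the coordinate-wise median removes every individual incentive to lie (Moulin, 1980; Border and Jordan, 1983). Coalitions are much harder to deter. In dimension at least two, the only deterministic, unanimous, group strategy-proof mechanisms are dictatorships (Tang et al., 2020).

Zampetakis and Zhang (2023) avoid this obstacle by assuming that locations are drawn from an unknown prior. A robust estimator moves little when $k$ samples are corrupted, so it limits what $k$ colluding agents can gain. They call a mechanism Bayesian $(\varepsilon,\delta,k)$-group strategy-proof if, with probability $1-\delta$, no member of any such coalition can gain more than $\varepsilon$. They construct such mechanisms from the Lugosi-Mendelson (LM) median and from estimators for Gaussians and their mixtures.

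All of these guarantees have $\varepsilon>0$. They therefore allow lying to be profitable on every profile. We ask:

*How large can a coalition be if, with high probability, it is to gain nothing at all, while the social cost stays nearly optimal?*

### 1.1 Our Contributions

We answer this question up to constant factors. The answer is governed by

$$\Gamma=\frac{dk}{\delta n}\qquad\text{and}\qquad \gamma=\frac{\Gamma}{\sqrt d}=\frac{k\sqrt d}{\delta n}.$$

Call a mechanism *exact* if it is $(0,\delta,k)$-group strategy-proof. In this overview, covariances are at most the identity and $n$ is at least a large constant times $d+k+\log(1/\delta)$.

**Single-facility mechanism.** The LM median minimizes the largest discrepancy from the medians of one-dimensional projections. We replace these medians by interquartile means and minimize over a random discrete set of candidates, each carrying a random penalty. The winner usually leads by a margin that no $k$ agents can overturn.

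**Theorem 1.1** (Informal; see Theorem 6.1). *The smallest distance to the mean that an exact mechanism can guarantee is $\Theta(\sqrt{d/n}+\Gamma)$ for Gaussian or symmetric priors. It is $\Theta(\sqrt\Gamma+\Gamma)$ for general priors with bounded covariance.*

For comparison, the LM mechanism of Zampetakis and Zhang has both error and gain $O(\sqrt{(d+k)/n})$. For general priors, removing the gain replaces the sum $d+k$ by the product $dk/\delta$.

**Lower bound.** Our main technical result shows that permitting a small gain does not help.

**Theorem 1.2** (Informal; see Theorem 5.1). *For Gaussian priors, every $(\varepsilon,\delta,k)$-group strategy-proof mechanism with $\varepsilon\le c_0(k+\sqrt{kd})/n$ has error $\Omega(\Gamma)$, where $c_0>0$ is an absolute constant.*

For constant $\delta$, a gain of $\widetilde O((k+\sqrt{kd})/n)$ already permits error $O(\sqrt{d/n})$ (Iverson et al., 2026, Theorem 3.2). Thus the term $\Gamma$ is paid in full below this value of $\varepsilon$ and disappears a polylogarithmic factor above it.

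**Social cost and multiple facilities.** These bounds determine the largest tolerable coalition.

**Theorem 1.3** (Informal; see Theorems 6.1 and 7.2). *For one facility and Gaussian priors, the best approximation ratio of an exact mechanism is $1+\Theta(1/n+\min\{\gamma^2,\gamma\})$. It tends to $1$ if and only if $k=o(\delta n/\sqrt d)$. As $d\to\infty$, the same threshold holds for $m=O(1)$ facilities and mixtures of $m$ spherical Gaussians with comparable weights and variances.*

In particular, resisting a constant fraction of the agents forces a ratio of $\Omega(\sqrt d)$. Randomization is also essential: deterministic exact mechanisms tolerate at most $\sqrt n$ colluders (Theorem 3.1). Our results are information-theoretic. Unlike Zampetakis and Zhang, we do not obtain polynomial running time.

### 1.2 Related Work

**Strategy-proof facility location.** For individual deviations and worst-case profiles, Gravin and Jia (2025) show that the coordinate-wise median has ratio below $1.55$ in every dimension. Barak (2026) studies improvements from randomization. Exact resistance to coalitions with high probability was studied for auctions by Goldberg and Hartline (2005), who use random rounding to make an outcome independent of any small group.

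**Robust statistics.** The closest statistical work is Iverson et al. (2026). They show that a Gaussian mean estimator with optimal mean squared error can be moved by $\Omega((k+\sqrt{kd})/n)$, in root mean square, by changing $k$ samples. They match this up to logarithms using an estimator of Chen et al. (2026). Their bound does not determine the error of estimators that do not move at all outside an event of probability $\delta$. Theorem 5.1 does, and also covers every tolerance below their threshold. Our use of blocks parallels their block-resampling argument.

**Privacy and replicability.** Our upper bound combines known tools. On a fixed profile, the output follows the exponential mechanism of McSherry and Talwar (2007). Scores built from robust one-dimensional projections appear in Liu et al. (2022) and Hopkins et al. (2022). We couple all profiles using Poisson sampling (Maddison et al., 2014), and analyze the winner's margin as in exponential-shift clustering (Miller et al., 2013).

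Replicable estimators agree on two *independent* samples, and Hopkins et al. (2024) relate them to isoperimetric tilings. Here agreement is required on an entire Hamming ball. Our lower bound starts from the integration by parts behind the van Trees inequality and tracing attacks (Gill and Levit, 1995; Dwork et al., 2015). A cutoff in Hamming distance then yields the linear dependence on $k$.

## 2 PRELIMINARIES

A profile is $X=(x_1,\dots,x_n)\in(\mathbb R^d)^n$. Let $d_H(X,X')$ count the agents on which two profiles differ, and let $B_k(X)=\{X':d_H(X,X')\le k\}$. A mechanism is a Borel map $(\omega,X)\mapsto f_\omega(X)\in(\mathbb R^d)^m$, where the coins $\omega$ are independent of $X$. We identify a tuple of facilities with the set of its entries.

An agent at $x$ pays $c(F,x)=\min_{y\in F}\|x-y\|$. As in Sections 6 and 7 of Zampetakis and Zhang (2023), we measure social cost under the prior: $\mathrm{SC}(F)=\mathbb E_{x\sim\mathcal D}\,c(F,x)$. The approximation ratio of $F$ is $\mathrm{SC}(F)/\inf_{F'}\mathrm{SC}(F')$.

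Throughout, $2\le k\le n$ and $0<\delta\le1/4$. The letter $C$ denotes sufficiently large absolute constants. Sets and functions defined by quantifying over reports are universally measurable, and we use completed measures.

### 2.1 Mechanism Design

**Definition 2.1** (Bayesian group strategy-proofness). *A profile $X$ is $(\varepsilon,k)$-safe for a deterministic map $f$ if, for every set $K$ of $k$ agents, all $z_K,z_K'\in(\mathbb R^d)^k$ and all $i\in K$,*

$$c(f(z_K,x_{-K}),z_i)\le c(f(z'_K,x_{-K}),z_i)+\varepsilon.$$

*A mechanism is $(\varepsilon,\delta,k)$-group strategy-proof for $\mathcal D$ if $X\sim\mathcal D^n$ is $(\varepsilon,k)$-safe for $f_\omega$ with probability at least $1-\delta$ over $X$ and $\omega$.*

This is Definition 2.4 of Zampetakis and Zhang, with the coins included in the probability. The quantifier over $K$ is inside the probability, so a coalition may form after seeing the profile and the coins. Our lower bounds use this order of quantifiers; Remark A.1 treats the other order.

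Safety is closely tied to stability of the outcome. The following lemma is proved in Appendix A.

**Lemma 2.2.** *Let $f$ be deterministic.*

*(a) If $f$ is constant on $B_k(X)$, then $X$ is $(0,k)$-safe.*

*(b) If $m=1$ and $X$ is $(\varepsilon,k)$-safe, then $\|f(X')-f(X)\|\le2\varepsilon$ for all $X'\in B_k(X)$.*

*(c) Define $f^*(X)=\bigcup_{z}f(z,x_{-1})$. If $m<k$ and $X$ is $(0,k)$-safe, then $|f^*(X)|\le m$ and $f^*$ is constant on $B_{k-1}(X)$.*

### 2.2 Quantiles of Projections

For a distribution $P$ on $\mathbb R$, let $Q_P(p)=\inf\{t:P((-\infty,t])\ge p\}$. For $I=[a,b]\subset(0,1)$, put $T_I(P)=\frac1{b-a}\int_a^bQ_P(p)\,dp$.

**Lemma 2.3.** *If the distribution functions of $P$ and $P'$ differ by at most $\eta$, and $[a-\eta,b+\eta]\subset(0,1)$, then*

$$|T_I(P')-T_I(P)|\le\frac{\eta}{b-a}\big(Q_P(b+\eta)-Q_P(a-\eta)\big).$$

*Proof.* We have $Q_P(p-\eta)\le Q_{P'}(p)\le Q_P(p+\eta)$. Moreover,

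$$\int_a^b\big(Q_P(p+\eta)-Q_P(p)\big)dp=\int_b^{b+\eta}Q_P-\int_a^{a+\eta}Q_P\le\eta\big(Q_P(b+\eta)-Q_P(a)\big).$$

The other direction is symmetric. □

We also use the Vapnik-Chervonenkis inequality in its sharp form (Talagrand, 1994).

**Fact 2.4.** *For $n$ i.i.d. points in $\mathbb R^d$, with probability at least $1-e^{-\lambda}$, the empirical and true masses of every halfspace differ by at most $C\sqrt{(d+\lambda)/n}$.*

## 3 DETERMINISTIC MECHANISMS DO NOT RESIST LARGE COALITIONS

We begin by explaining why coins are needed.

**Theorem 3.1.** *Let $f$ be a deterministic single-facility mechanism and let $r<\infty$. Suppose that, for every prior $\mathcal N(\mu,I)$, $f$ is exact and $\|f(X)-\mu\|\le r$ with probability at least $2/3$. Then $k\le\sqrt n$.*

*Proof.* Split the safe profiles into $G_+$ and $G_-$ according to whether the first coordinate of $f$ is nonnegative. Along $\mu=te_1$, the difference $\Pr[G_+]-\Pr[G_-]$ is continuous in $t$. It is positive for $t>r$, since then $\Pr[G_+]\ge5/12$ and $\Pr[G_-]\le1/3$. Likewise it is negative for $t<-r$. So for some $t$, both sets have probability at least $3/8$.

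By Lemma 2.2(b), the two sets are at Hamming distance more than $2k$. Apply McDiarmid's inequality to the distance from a $\sigma$-compact subset of $G_+$ of the same measure. On one of the two sets, this distance is almost surely at least $k$ away from its mean. Hence $3/8\le e^{-2k^2/n}$. □

## 4 EXACT GROUP STRATEGY-PROOFNESS FROM STABLE SCORES

### 4.1 A General Reduction

A *score* is a continuous function $s(F;X)$ of the facilities $F=(y_1,\dots,y_m)$ and the profile such that $s(F;X)\ge\max_j\|y_j\|-\max_i\|x_i\|$. Lower scores are better.

> **Algorithm 1:** Mechanism LOTTERY$(s,\rho)$
>
> 1. Set $\beta=\delta/(4\rho)$.
> 2. Independently of the reports, draw a Poisson process $\omega$ on $(\mathbb R^d)^m\times\mathbb R$ with intensity $e^t\,dF\,dt$.
> 3. Find the point $(F,t)\in\omega$ minimizing $\beta s(F;X)+t$, breaking ties lexicographically. Return $F$.

Almost surely, only finitely many points have $\beta\max_j\|y_j\|+t$ below any given level. So the minimum exists for all profiles simultaneously.

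**Lemma 4.1.** *Fix a profile $X$.*

*(a) Suppose $|s(F;X')-s(F;X)|\le\rho$ for all $F$ and all $X'\in B_k(X)$. With probability at least $1-\delta/2$, the output is constant on $B_k(X)$.*

*(b) Let $H(F)$ be the Hausdorff distance from $F$ to $\{\mu_1,\dots,\mu_m\}$, and suppose $|s(F;X)-H(F)|\le\Delta$ for all $F$. With probability at least $1-e^{-\lambda}$, the output on $X$ satisfies*

$$H(F)\le4\Delta+\frac{8\rho}{\delta}\,(md+m\log m+\lambda).$$

*Proof.* Let $Z=\int e^{-\beta s(F;X)}dF$, and substitute $E=Ze^{\beta s(F;X)+t}$ for $t$. The intensity becomes $Z^{-1}e^{-\beta s(F;X)}dF\,dE$ on $E>0$. Thus the values $E_1<E_2<\cdots$ form a unit-rate Poisson process, and the output has density $Z^{-1}e^{-\beta s(F;X)}$.

(a) The winner leads by $\log(E_2/E_1)$, and $E_1/E_2$ is uniform on $(0,1)$. The lead therefore exceeds $2\beta\rho$ with probability $e^{-\delta/2}\ge1-\delta/2$. Passing to any $X'\in B_k(X)$ changes each candidate's value by at most $\beta\rho$, so on this event the winner is unchanged.

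(b) The set $\{H\le t\}$ contains the product of the balls of radius $t$ around $\mu_1,\dots,\mu_m$. It is covered by $m^m$ products of such balls. Its volume is therefore between $Vt^{md}$ and $m^mVt^{md}$, for some $V$ independent of $t$. Integrating over level sets gives $\int e^{-\beta H/2}\le m^m2^{md}\int e^{-\beta H}$. Hence

$$\Pr[H>t]\le e^{2\beta\Delta-\beta t/2}\,\frac{\int e^{-\beta H/2}}{\int e^{-\beta H}}\le e^{2\beta\Delta-\beta t/2}\,m^m2^{md}.$$

The stated value of $t$ makes this at most $e^{-\lambda}$. □

### 4.2 The Randomized Lugosi-Mendelson Median

One could score a point by its distance to a robust estimate of the mean. The usual robustness guarantee would then give $\rho\gtrsim\sqrt{d/n}$, which Lemma 4.1 multiplies by $d/\delta$. We instead use the LM *objective* (Lugosi and Mendelson, 2019), whose sensitivity does not depend on $d$.

For a unit vector $v$, let $T_v(X)$ be $T_{[1/4,3/4]}$ applied to the empirical distribution of the projections $\langle x_i,v\rangle$. Define

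$$s(y;X)=\sup_{\|v\|=1}|\langle y,v\rangle-T_v(X)|.$$

Given a bound $\sigma^2I$ on the covariance, LM-LOTTERY is Algorithm 1 with this score and $\rho=12\sigma k/n$.

**Theorem 4.2.** *Let $n\ge C(d+k+\log(1/\delta))$, and let $\mathcal D$ have mean $\mu$ and covariance at most $\sigma^2I$. Then LM-LOTTERY is exact for $\mathcal D$. For $0\le\lambda\le n/C$, with probability at least $1-2e^{-\lambda}$ its output satisfies*

$$\|y-\mu\|=O\Big(\sigma\Delta_0+\frac{\sigma k(d+\lambda)}{\delta n}\Big).$$

*Here $\Delta_0=\sqrt{(d+\lambda)/n}$ if $\mathcal D$ is centrally symmetric, and $\Delta_0=1$ in general.*

*Proof.* Let $\eta$ be the largest discrepancy between the empirical and true masses of a halfspace, and suppose $\eta\le1/16$.

By Chebyshev's inequality, the true quantiles of $\langle x,v\rangle$ at levels in $[1/8,7/8]$ lie within $3\sigma$ of $\langle\mu,v\rangle$. The same therefore holds for the empirical quantiles at levels in $[3/16,13/16]$. Changing $k$ reports moves each empirical distribution function by at most $k/n\le1/16$. Lemma 2.3 gives

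$$|T_v(X')-T_v(X)|\le12\sigma k/n\qquad\text{for all }v\text{ and all }X'\in B_k(X).$$

So Lemma 4.1(a) applies. By Fact 2.4, $\eta\le1/16$ with probability at least $1-\delta/2$. Thus the output is constant on $B_k(X)$ with probability at least $1-\delta$, and the mechanism is exact.

For accuracy, the quantile bounds give $|T_v(X)-\langle\mu,v\rangle|\le3\sigma$. If $\mathcal D$ is symmetric, its interquartile mean in direction $v$ equals $\langle\mu,v\rangle$, so Lemma 2.3 improves this bound to $12\sigma\eta$. The same bounds hold for $\big|s(y;X)-\|y-\mu\|\big|$. Now apply Fact 2.4 and Lemma 4.1(b). □

Without symmetry, the usual bucketing reduces the bias.

**Corollary 4.3.** *Under the same assumptions, there is an exact mechanism with error $O(\sigma(\sqrt\Gamma+\Gamma))$ with probability at least $0.9$.*

*Proof.* Form $q=\min\{n,\lceil3Cdk/\delta\rceil\}$ buckets of $\lfloor n/q\rfloor$ agents, where $C$ is the constant of Theorem 4.2, and ignore leftover agents. The bucket means are i.i.d. with covariance at most $(2\sigma^2q/n)I$. A coalition changes at most $k$ of them.

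Run LM-LOTTERY on these means. By the preceding proof, the output is constant on $B_k(X)$ with probability at least $1-\delta$. Taking $\lambda=3$, the error is $O\big(\sigma\sqrt{q/n}\,(1+dk/(\delta q))\big)$, which is the claimed bound. □

## 5 A MATCHING LOWER BOUND

**Theorem 5.1.** *Let $c_0=10^{-5}$ and $n\ge\max\{d,2\log(1/\delta)\}$.*

*(a) Suppose a single-facility mechanism is $(\varepsilon,\delta,k)$-group strategy-proof for every $\mathcal N(\mu,I)$, where $\varepsilon\le c_0(k+\sqrt{kd})/n$. Then for some $\mu$, its error exceeds $c_0\Gamma$ with probability at least $2/3$.*

*(b) Let $m<k$, $m\le d/2+1$ and $R>0$. Suppose an $m$-facility mechanism is exact for every $\mathcal N(\mu,I)$ with $\mu\in[-R,R]^d$. Then for some such $\mu$, with probability at least $2/3$, the distance from $\mu$ to the affine hull of the facilities exceeds $c_0\min\{\Gamma,R\sqrt d\}$.*

The idea is to study a bounded vector field pointing from the facility to $\mu$. If the error is $r$, this field has divergence about $d/r$ wherever the facility stays put. That flux must be absorbed by the unsafe profiles. They have mass $\delta$, and crossing them takes a shift of about $k/n$ in $\mu$. This suggests $d/r\lesssim\delta n/k$.

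To make this precise, draw $\mu$ from the density

$$p(\mu)=\prod_{j=1}^dR^{-1}\cos^2\Big(\frac{\pi\mu_j}{2R}\Big)\quad\text{on }[-R,R]^d.$$

It satisfies $\mathbb E\|\nabla\log p\|^2=\pi^2d/R^2$. Write $x_i=\mu+\xi_i$ with independent standard Gaussians $\xi_i$. Let $\Xi$ be the matrix with rows $\xi_i$, and let $\|\Xi\|$ be its operator norm.

**Lemma 5.2.** *Let $A$ be a measurable set of profiles, and let $1\le b\le h\le n$ be integers. Let $u(\mu,X)\in\mathbb R^d$ be measurable, and continuously differentiable in $\mu$ with bounded derivative. Suppose that $\|u\|\le1$, that $\operatorname{div}_\mu u\ge0$, and that*

$$\|u(\mu,X)-u(\mu,X')\|\le\kappa\quad\text{whenever }d_H(X,A)\le h\text{ and }d_H(X,X')\le b.\tag{5.1}$$

*Then*

$$\mathbb E[\mathbf 1_{X\in A}\operatorname{div}_\mu u]\le\frac{\pi\sqrt d}{R}+3\kappa n\sqrt{\frac db}+\frac{\sqrt n}{h}\,\mathbb E\big[\mathbf 1_{X\notin A}\|\Xi\|\big].$$

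*Proof.* After removing a null set, we may assume that $A$ is $\sigma$-compact, so that $d_H(\cdot,A)$ is Borel. Define the cutoff

$$\chi(X)=\max\{0,\,1-d_H(X,A)/h\}.$$

The joint density of $(\mu,X)$ has logarithmic gradient $\nabla\log p+\sum_i\xi_i$ in $\mu$. Integrating by parts in $\mu$, with $X$ fixed, gives

$$\mathbb E[\mathbf 1_{X\in A}\operatorname{div}_\mu u]\le\mathbb E[\chi\operatorname{div}_\mu u]\le\frac{\pi\sqrt d}{R}+\Big|\sum_i\mathbb E\,\chi\langle u,\xi_i\rangle\Big|.$$

Let $\chi_i$ be the maximum of $\chi$ over the $i$th report. Then $0\le\chi_i-\chi\le1/h$. This difference vanishes if $X\in A$, and also if $d_H(X,A)>h$.

Partition the agents into at most $2n/b$ blocks of size at most $b$. For a block $B$, let $u^B$ be $u$ evaluated with the reports in $B$ replaced by zero. For $i\in B$, write

$$\chi\langle u,\xi_i\rangle=\chi_i\langle u^B,\xi_i\rangle+\chi\langle u-u^B,\xi_i\rangle+(\chi-\chi_i)\langle u^B-u,\xi_i\rangle+(\chi-\chi_i)\langle u,\xi_i\rangle.$$

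We sum each of the four terms over $i$ and bound its expectation in absolute value.

- The first contributes zero, because $\chi_iu^B$ is independent of $\xi_i$.
- By (5.1), the second contributes at most $\kappa\sum_B\mathbb E\|\sum_{i\in B}\xi_i\|\le\kappa\sum_B\sqrt{|B|d}\le\kappa n\sqrt{2d/b}$.
- Again by (5.1), the third contributes at most $\kappa n\sqrt d/h\le\kappa n\sqrt{d/b}$.
- The fourth vanishes on $A$. Elsewhere its sum is at most $h^{-1}\sum_i|\langle u,\xi_i\rangle|\le\sqrt n\,\|\Xi\|/h$ in absolute value.

Adding these bounds proves the lemma. □

*Proof of Theorem 5.1.* In part (a), set $R=\Gamma/\sqrt d$. In both parts, put $r=c_0\min\{\Gamma,R\sqrt d\}$.

**The vector field.** Fix the coins, write $f=f_\omega$, and let $A$ be the set of safe profiles. Below we choose an affine subspace $L(X)$ of dimension at most $m-1$. Its codimension $d'$ is at least $d/2$. Define

$$z=\mu-\operatorname{proj}_{L(X)}\mu,\qquad u(\mu,X)=\frac{z}{\sqrt{\|z\|^2+r^2}}.$$

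Then

$$\operatorname{div}_\mu u=\frac{(d'-1)\|z\|^2+d'r^2}{(\|z\|^2+r^2)^{3/2}}.$$

This is nonnegative, and it is at least $d/(24r)$ when $\|z\|\le2r$. When $L(X)$ is a point, $u$ is $(1/r)$-Lipschitz in that point.

In each case below, (5.1) holds with $h\ge k/3$, and with $h,b,\kappa$ independent of the coins.

**Averaging over the coins.** Since $n\ge d$, we have $\Pr[\|\Xi\|>2\sqrt n+t]\le e^{-t^2/2}$ (Davidson and Szarek, 2001). Taking expectations over the coins as well,

$$\mathbb E\big[\mathbf 1_{X\notin A}\|\Xi\|\big]\le3\sqrt n\,\delta+\int_{\sqrt n}^\infty e^{-t^2/2}dt\le4\sqrt n\,\delta.$$

Lemma 5.2 therefore yields

$$\begin{aligned}\Pr[X\in A,\ \|z\|\le2r]&\le\frac{24r}{d}\Big(\frac{\pi\sqrt d}{R}+3\kappa n\sqrt{\frac db}+\frac{12n\delta}{k}\Big)\\&\le364c_0+\frac{72\,\kappa rn}{\sqrt{bd}}.\end{aligned}\tag{5.2}$$

Call a run *successful* if the affine hull of $f(X)$ is within distance $r$ of $\mu$. We will choose $L$ so that:

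1. every safe successful run has $\|z\|\le2r$;
2. the last term of (5.2) is at most $2000c_0$.

The probability of success is then at most $\delta+2364c_0<1/3$ on average over $\mu$, which proves the theorem.

**Part (b).** Take $b=1$ and $h=\max\{1,k-2\}$. If $m=1$, let $L(X)=f(X)$. If $m\ge2$, let $L(X)$ be the affine hull of $f^*(X)$ when $|f^*(X)|\le m$, and $\{0\}$ otherwise. Lemma 2.2 gives (5.1) with $\kappa=0$. On safe profiles $L(X)$ contains $f(X)$, so both requirements hold.

**Part (a), when $k<8d$.** Take $L(X)=f(X)$ and $b=h=\lfloor k/2\rfloor$. The two profiles in (5.1) lie within distance $k$ of a common safe profile. By Lemma 2.2(b), we may take $\kappa=4\varepsilon/r$. Since $\varepsilon\le4c_0\sqrt{kd}/n$ and $b\ge k/3$, the last term of (5.2) is at most $1152\sqrt3\,c_0<2000c_0$.

**Part (a), when $k\ge8d$.** Here we first smooth the mechanism. Take $b=1$, $h=\lfloor k/2\rfloor$ and $\ell=h-1\ge k/4$. For each coordinate $j$, define

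$$M_{j,t}(X)=\sup_{Y\in B_t(X)}f(Y)_j,\qquad L(X)_j=\frac1\ell\sum_{t=0}^{\ell-1}M_{j,t}(X).$$

Set $L(X)=0$ if one of these sums is infinite.

Suppose $X$ is within distance $h$ of $Z\in A$, and $d_H(X,X')\le1$. The balls $B_\ell(X)$ and $B_\ell(X')$ lie in $B_k(Z)$, where $f$ stays within $2\varepsilon$ of $f(Z)$. Since $M_{j,t}(X')\le M_{j,t+1}(X)$, the sum telescopes:

$$L(X')_j-L(X)_j\le\frac{M_{j,\ell}(X)-M_{j,0}(X)}{\ell}\le\frac{16\varepsilon}{k}.$$

The same holds with $X$ and $X'$ exchanged. So we may take $\kappa=16\varepsilon\sqrt d/(kr)$.

Now $\varepsilon\le1.5c_0k/n$, so the last term of (5.2) is at most $1728c_0$. Finally, on safe profiles $\|L(X)-f(X)\|\le2\varepsilon\sqrt d\le r$, because $\delta\le1/4$. Both requirements hold. □

For general priors, hiding a small Gaussian sample among many agents at the origin gives a stronger bound. The proof is in Appendix B.

**Corollary 5.3.** *Let $n\ge\max\{d,2\log(1/\delta)\}$. Suppose a single-facility mechanism is exact for every prior with covariance at most $I$. Then for some such prior, its error is $\Omega(\sqrt\Gamma+\Gamma)$ with probability at least $1/2$.*

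## 6 SOCIAL COST ANALYSIS FOR A SINGLE FACILITY

For a class of priors, consider the mechanisms that are exact for every prior in the class. The *optimal error* is the smallest distance to the mean that such a mechanism attains with probability at least $2/3$ under every prior in the class. Define the *optimal ratio* in the same way.

**Theorem 6.1.** *Let $m=1$, $d\ge2$ and $n\ge C(d+k+\log(1/\delta))$.*

- *For the priors $\mathcal N(\mu,I)$, and for symmetric priors with covariance at most $I$, the optimal error is $\Theta(\sqrt{d/n}+\Gamma)$.*
- *For all priors with covariance at most $I$, the optimal error is $\Theta(\sqrt\Gamma+\Gamma)$.*
- *For the priors $\mathcal N(\mu,I)$, the optimal ratio is $1+\Theta(1/n+\min\{\gamma^2,\gamma\})$.*

*The first and third claims also hold if a gain $\varepsilon\le c_0(k+\sqrt{kd})/n$ is allowed.*

*Proof.* The first claim combines Theorems 4.2 and 5.1(a) with the classical $\Omega(\sqrt{d/n})$ lower bound for estimating a Gaussian mean. The second combines Corollaries 4.3 and 5.3.

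For the third, a facility at distance $t$ from $\mu$ has social cost $\psi(t)=\mathbb E\|\xi+te_1\|$, where $\xi=(\xi_1,\xi')$ is a standard Gaussian. The function $\psi$ is even and convex, so the optimum is $\psi(0)=\Theta(\sqrt d)$. Pairing $\xi$ with $-\xi$ gives

$$\psi(t)\le\mathbb E\sqrt{\|\xi\|^2+t^2}\le\psi(0)+O\big(\min\{t^2/\sqrt d,\,t\}\big).$$

Conversely, for $0\le t\le\sqrt d$,

$$\psi''(t)=\mathbb E\,\frac{\|\xi'\|^2}{((\xi_1+t)^2+\|\xi'\|^2)^{3/2}}=\Omega(1/\sqrt d),$$

since $|\xi_1|\le1$ and $\|\xi'\|=\Theta(\sqrt d)$ with constant probability. Together with convexity, these bounds show that

$$\psi(t)/\psi(0)=1+\Theta\big(\min\{t^2/d,\;t/\sqrt d\}\big).$$

Substitute the optimal error for $t$. □

## 7 MULTIPLE FACILITIES FOR MIXTURES

Let $\mathcal D=\sum_{a=1}^mw_a\mathcal D_a$, where $w_a\ge w$ and $\mathcal D_a$ has mean $\mu_a$ and covariance at most $\sigma^2I$. The mechanism knows $m$, $w$ and $\sigma$. The means may coincide or be arbitrarily far apart.

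We extend the LM score by using $m$ directions at once. For facilities $F=(y_1,\dots,y_m)$ and unit vectors $v=(v_1,\dots,v_m)$, define

$$\varphi_0(x)=\min_l\langle x-y_l,v_l\rangle,\qquad\varphi_j(x)=\min_l\langle x-y_j,v_l\rangle\quad(1\le j\le m).$$

Let $T(\varphi)$ be $T_{[1-0.4w,\,1-0.3w]}$ applied to the empirical distribution of the values $\varphi(x_i)$. Set

$$s(F;X)=\sup_v\max\{T(\varphi_0),-T(\varphi_1),\dots,-T(\varphi_m)\}.$$

The first term detects a component with no nearby facility. The others detect a facility with no nearby component. Taking every $v_l$ in the direction of $y_j$ shows that $s(F;X)\ge\|y_j\|-\max_i\|x_i\|$, so $s$ is a score.

**Lemma 7.1.** *Let $\tau=\sigma\sqrt{20m/w}$ and $\rho=20\tau k/(wn)$. Suppose*

$$n\ge C\big((m/w)^2(d+\log(1/\delta))+k/w\big).$$

*Then LOTTERY$(s,\rho)$ is exact for $\mathcal D$. With probability at least $0.9$, the Hausdorff distance from its output to the component means is*

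$$O\Big(\tau+\frac{\tau\,m(d+\log m)\,k}{\delta wn}\Big).$$

*Proof.* Write $x_i=\mu_{a(i)}+\xi_i$, where $a(i)$ is the component of agent $i$. By Chebyshev's inequality, $\Pr[|\langle\xi_i,e\rangle|>\tau]\le w/(20m)$ for every unit vector $e$. By Fact 2.4 and Hoeffding's inequality, both of the following hold with probability at least $1-\delta/5$:

- for every unit vector $e$, at most a $w/(10m)$ fraction of the agents have $|\langle\xi_i,e\rangle|>\tau$;
- every component contains at least a $0.9w$ fraction of the agents.

Assume this event. Fix $F$, $v$ and $\varphi\in\{\varphi_0,\dots,\varphi_m\}$, and put $b(\varphi)=\max_a\varphi(\mu_a)$.

All but a $w/10$ fraction of the agents satisfy $|\varphi(x_i)-\varphi(\mu_{a(i)})|\le\tau$. So at most a $0.1w$ fraction of the values exceed $b(\varphi)+\tau$, and at least a $0.8w$ fraction are at least $b(\varphi)-\tau$. All empirical quantiles at levels in $[1-0.5w,\,1-0.2w]$ are therefore within $\tau$ of $b(\varphi)$.

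Since $k/n\le w/10$, Lemma 2.3 shows that changing $k$ reports moves $T(\varphi)$ by at most $\rho$. The same holds for $s$, so the mechanism is exact by Lemma 4.1(a).

For accuracy, we have $|T(\varphi)-b(\varphi)|\le\tau$, and

$$\sup_vb(\varphi_0)=\max_a\min_l\|\mu_a-y_l\|,\qquad\sup_v\big(-b(\varphi_j)\big)=\min_a\|y_j-\mu_a\|.$$

In each identity, Cauchy-Schwarz gives the upper bound. Equality in the first follows by pointing $v_l$ along $\mu_a-y_l$ for the maximizing $a$. Equality in the second follows by pointing $v_l$ along $y_j-\mu_l$. Thus $s$ is within $\tau$ of the Hausdorff distance. Apply Lemma 4.1(b) with $\lambda=3$. □

**Theorem 7.2.** *Fix $m$, $0<w\le1/m$ and $0<\sigma_0\le\sigma$. Consider the mixtures $\sum_{a=1}^mw_a\mathcal N(\mu_a,\sigma_a^2I)$ with $w_a\ge w$ and $\sigma_a\in[\sigma_0,\sigma]$. Let $d\ge2m$ and $k>m$, and let $n$ be as in Lemma 7.1. The optimal ratio of an exact $m$-facility mechanism is at least $\sqrt{1-m/d+c_0^2\gamma^2}$ and at most $1+O(1/d+\gamma^2)$.*

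*In particular, as $d\to\infty$, it tends to $1$ if and only if $k=o(\delta n/\sqrt d)$.*

*Proof.* Let $L$ be an affine subspace of dimension at most $m-1$, at distance $t$ from $\mu_a$. For $x\sim\mathcal N(\mu_a,\sigma_a^2I)$, the distance from $x$ to $L$ has second moment at least $\sigma_a^2(d-m+1)+t^2$. Its variance is at most $\sigma_a^2$, by the Gaussian Poincaré inequality. Hence

$$\mathbb E\operatorname{dist}(x,L)\ge\sqrt{\sigma_a^2(d-m)+t^2}.\tag{7.1}$$

As in Lemma 7.1 of Zampetakis and Zhang (2023), it follows that any $m$ facilities have social cost at least $\sqrt{d-m}\sum_aw_a\sigma_a$. Our Lemma 7.1 gives Hausdorff distance $H=O(1+\Gamma)$, and hence social cost at most $\sum_aw_a\sqrt{\sigma_a^2d+H^2}$. This proves the upper bound.

For the lower bound, the class contains every $\mathcal N(\mu,\sigma^2I)$, whose optimal cost is at most $\sigma\sqrt d$. Rescale, apply Theorem 5.1(b) with $R=\Gamma/\sqrt d$, and use (7.1) with $t>c_0\sigma\Gamma$. □

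## 8 CONCLUSION

The gain allowed in Bayesian group strategy-proofness can be removed entirely. For Gaussian priors, doing so preserves asymptotically optimal social cost exactly when $k=o(\delta n/\sqrt d)$. Three questions remain open.

- Can a polynomial-time mechanism reach this threshold? Sampling from the correct distribution on each profile is not enough, because nearby profiles must produce the same output from the same coins.
- Can the threshold be reached without a known bound on the covariance?
- Definition 2.1 forbids a deviation that helps any member of a coalition. Does the threshold change if one forbids only deviations that help every member?

## A Proof of Lemma 2.2

(a) Both profiles in Definition 2.1 lie in $B_k(X)$, so they have the same outcome.

(b) Choose a set $K$ of $k$ agents containing those on which $X$ and $X'$ differ. Give two of its members the true locations $f(X)$ and $f(X')$. For each of them, some joint report gives cost zero. By safety, the truthful outcome is within $\varepsilon$ of both points.

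(c) Let $X'\in B_{k-1}(X)$. Choose a set $K$ of $k$ agents containing agent $1$ and all agents on which $X$ and $X'$ differ. Put $O=\bigcup_{z_K}f(z_K,x_{-K})$.

By safety, a member of $K$ located at $y\in O$ receives a facility at $y$, wherever the other members are located. If $|O|>m$, placing $m+1$ members at distinct points of $O$ gives a contradiction. Placing agent $1$ at each point of $O$ in turn shows that $O\subseteq f^*(X')$. The reverse inclusion holds by definition. The same argument applies to $X$, so $f^*(X')=O=f^*(X)$. □

**Remark A.1** (coalitions fixed in advance). Suppose $m=1$, $\varepsilon=0$ and $4\le k\le n/2$, and that the guarantee is required only for each fixed $K$ separately. Then a random dictator qualifies when $k\le\delta n$. However, if every $f_\omega$ is anonymous, this weaker requirement reduces to ours.

Call a profile of $n-k$ agents *decisive* if the remaining $k$ reports do not affect the outcome. By the argument for (b), a random profile is decisive with probability at least $1-\delta$. Two decisive profiles at distance at most $k$ can be completed to the same multiset, so they determine the same facility.

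Assign that facility to every profile within distance $\lfloor k/2\rfloor$ of a decisive one, and assign the origin to all other profiles. This is a $(0,\delta,\lfloor k/2\rfloor)$-group strategy-proof mechanism for $n-k$ agents. It agrees with $f$ with probability at least $1-\delta$.

## B Proof of Corollary 5.3

If $\Gamma\ge1$, Theorem 5.1(a) suffices. Assume $\Gamma<1$.

For $\theta\in[-1/\sqrt d,1/\sqrt d]^d$, define $\mathcal D_\theta$ as follows. With probability $1-\Gamma$ the agent is at the origin. Otherwise it is at $g/\sqrt{2\Gamma}$, where $g\sim\mathcal N(\theta,I)$. This prior has mean $\sqrt{\Gamma/2}\,\theta$ and second moment $(I+\theta\theta^\top)/2\preceq I$.

Given the mechanism $f$, construct a mechanism $f'$ for $n'=\lceil10dk/\delta\rceil=\lceil10\Gamma n\rceil$ agents:

1. Draw $S\subseteq\{1,\dots,n\}$ by including each index independently with probability $\Gamma$.
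2. If $|S|>n'$, return the origin.
3. Otherwise, divide the first $|S|$ reports by $\sqrt{2\Gamma}$ and place them in the positions of $S$. Fill the other positions with zeros, run $f$, and multiply its output by $\sqrt{2/\Gamma}$.

Under the prior $\mathcal N(\theta,I)$, the simulated profile can be coupled to equal a draw from $\mathcal D_\theta^n$ whenever $|S|\le n'$. Changing $k$ reports changes at most $k$ simulated reports. By Lemma 2.2(a) and (b), $f'$ is therefore exact for each of these Gaussian priors.

We have $n'\ge\max\{k,d,2\log(1/\delta)\}$ and $dk/(\delta n')\ge1/11$. Apply Theorem 5.1(b) with $m=1$ and $R=1/\sqrt d$. For some $\theta$, the error of $f'$ exceeds $c_0/11$ with probability at least $2/3$.

By Markov's inequality, $\Pr[|S|>n']\le1/10$. Hence, under $\mathcal D_\theta$, the error of $f$ exceeds $(c_0/11)\sqrt{\Gamma/2}$ with probability at least $2/3-1/10>1/2$. □
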